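# The Value of Randomization in Robust Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who knows her risk spectrum gains nothing by choosing a decision at random. If the spectrum is ambiguous and the problem is not convex, she may gain a great deal. We determine the largest factor by which a finite lottery over decisions can reduce the optimal robust spectral risk of a non-negative loss. For spectra bounded by $L$, it is $1+W((L-1)/e)$, where $W$ is Lambert's function. For step-like spectra with $M$ common breakpoints in arbitrary position, it is $M$. For arbitrary spectra and $K$ equally likely scenarios, it is $\ln K/(\ln\ln K+\ln\ln\ln K+2+o(1))$. Each of these suprema is approached by the $\psi$-balls of Wang and Xu, for suitable weights $\psi$. For the fixed ball with weight $(1-t)^{-1/p}$, $p>1$, risk neutral centre and any positive radius, the factor on $K$ equally likely scenarios is $(1-1/p+o(1))(\ln K)^{1/p}$. We also show that a compact set of step-like spectra never rewards randomization if and only if it contains a single worst spectrum.

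**Keywords:** robust spectral risk measure, randomized decision, step-like risk spectrum, $\psi$-ball, concavity on distributions

## 1 Introduction

A spectral risk measure (SRM) averages the quantiles of a loss with a non-decreasing weight called the risk spectrum [2]. Following work on preference robust optimization [3, 4], Wang and Xu [1] consider a decision maker who only knows that her spectrum lies in an ambiguity set, and who minimizes the worst SRM over that set. They take the set to be a ball with a weight function $\psi$ and approximate it by step-like spectra with $M$ common breakpoints.

They also observe that their criterion is defined on probability distributions. It can therefore evaluate a lottery over decisions. Every SRM is concave in the distribution, so under a known spectrum a lottery is never better than its best component. A supremum of concave functionals need not be concave, and one decision may hedge the spectrum that is worst for another. This paper asks when ambiguity about the spectrum makes a lottery worthwhile, and how much the lottery can save.

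The closest work is by Delage, Kuhn and Wiesemann [5], who classify risk measures as randomization-proof or randomization-receptive and identify quasi-concavity under mixtures as the relevant property. Delage and Saif [6] bound the benefit of randomization through convex relaxations when the distribution is ambiguous. Acciaio and Svindland [7] show that law invariant convex risk measures need not be concave on distributions. Montgomery-Smith and Semenov [8] study such concavity, up to constants, for rearrangement invariant norms. In [9] it is the spectrum, rather than the decision, that is random.

The best general bound we can extract from the literature comes from Patton, Russo and Singla [10]. They approximate every symmetric norm on $\mathbb R^K$ by an ordered norm within a factor $O(\log K)$. This implies that randomization saves at most a factor $O(\log K)$ on $K$ equally likely scenarios. That order turns out not to be the true one.

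We make three contributions, all for non-negative losses and finitely supported lotteries.

First, we prove that a compact set of step-like spectra is randomization-proof only when its robust measure is itself spectral (Theorem 3.1). We identify the small $\psi$-balls with this property.

Second, we compute the exact worst-case value of randomization as a joint function of the number of breakpoints and of a bound on the spectra (Theorem 4.1).

Third, we determine the worst-case value on $K$ scenarios, including the second and third terms of its expansion (Theorem 5.1). It is $o(\log K)$, which approximation by a single SRM cannot prove. We also find the sharp asymptotic value for a fixed ball with a power weight (Theorem 5.2).

Section 2 introduces the model. Sections 3, 4 and 5 treat the three contributions in turn.

## 2 Problem setup

### 2.1 Robust spectral risk measure

Let $\mathcal P$ be the set of laws $P$ on $[0,\infty)$ with finite mean $E(P)$, and let $F_P^{\leftarrow}$ be the quantile function. Let $\mathfrak S$ be the set of non-negative, non-decreasing, right-continuous functions on $[0,1)$ with integral one. For $\sigma\in\mathfrak S$ and non-empty $\mathfrak A\subset\mathfrak S$, put
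$$
M_\sigma(P):=\int_0^1F_P^{\leftarrow}(t)\sigma(t)\,dt,\qquad \rho_{\mathfrak A}(P):=\sup_{\sigma\in\mathfrak A}M_\sigma(P).
$$

Given $0=t_0<t_1<\dots<t_{M+1}=1$, let $\mathfrak S_M$ be the set of spectra that are constant on every cell $[t_i,t_{i+1})$. For a positive integrable function $\psi$, define
$$
\mathbb B(\sigma^0,r):=\Big\{\sigma\in\mathfrak S:\int_0^1\psi\,|\sigma-\sigma^0|\,dt\le r\Big\},\qquad \mathbb B_M(\sigma^0,r):=\mathbb B(\sigma^0,r)\cap\mathfrak S_M .
$$
These are the balls of [1] when all measurable functions bounded by $\psi$ serve as test functions.

For $s\in(0,1]$ let $Q_P(s):=\int_{1-s}^1F_P^{\leftarrow}(t)\,dt$. We use the standard formulas (see [11])
$$
Q_P(s)=\min_{\eta\ge0}\Big\{s\eta+\int(x-\eta)_+\,dP\Big\}=\max\Big\{\int x\,dP':\ 0\le P'\le P,\ P'(\mathbb R)\le s\Big\}. \tag{2.1}
$$
Thus $Q_P(s)$ is non-decreasing and concave in $s$, and concave in $P$. By Fubini's theorem,
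$$
M_\sigma(P)=\sigma(0)Q_P(1)+\int_{(0,1)}Q_P(1-t)\,d\sigma(t). \tag{2.2}
$$
Hence $M_\sigma$ is concave in $P$, and $Q_P\le VQ_{P'}$ implies $\rho_{\mathfrak A}(P)\le V\rho_{\mathfrak A}(P')$ for every $\mathfrak A$.

### 2.2 Randomized decisions

Let $Z$ be any set of decisions, and let $P_z\in\mathcal P$ be the law of the loss $f(z,\xi)\ge0$. A *lottery* chooses among finitely many decisions $z_i$ with probabilities $\lambda_i>0$, independently of $\xi$. Its loss has law $\bar P=\sum_i\lambda_iP_i$, where $P_i:=P_{z_i}$. We compare
$$
\vartheta:=\inf_{z\in Z}\rho_{\mathfrak A}(P_z)\qquad\text{with}\qquad \vartheta^R:=\inf_{\text{lotteries}}\rho_{\mathfrak A}(\bar P).
$$

**Definition 2.1** *The value of randomization for a class of problems is the least $\Gamma$ such that $\vartheta\le\Gamma\vartheta^R$ throughout the class. A set $\mathfrak A$ is randomization-proof if $\vartheta=\vartheta^R$ for every problem with ambiguity set $\mathfrak A$.*

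If $Z$ is convex and $f$ is convex in $z$, then (2.1) shows that $\sum_i\lambda_iz_i$ is at least as good as the lottery. Our subject is therefore non-convex problems, such as choosing one of finitely many projects.

**Example 2.1** Let $\rho_{\mathfrak A}=\max\{\mathrm{CVaR}_{0.9},\ 0.1\,\mathrm{CVaR}_{0.999}+0.9\,E\}$. One decision loses $10$ with probability $0.001$, and another loses $1$ with probability $0.1$. Otherwise they lose nothing. Their robust risks are $1.009$ and $1$. A fair coin between them has robust risk $0.5995$.

The following lemma turns our extremal examples into $\psi$-balls centred at the risk neutral spectrum $1$.

**Lemma 2.1** *Let $E:=E(\bar P)>0$ and $\delta\in(0,1]$. Let $\sigma_1,\dots,\sigma_m\in\mathfrak S$ satisfy $\sigma_k\ge1-\delta$ and $M_{\sigma_k}(\bar P)\le u$. Put $\psi:=F_{\bar P}^{\leftarrow}+\delta E$ and $r:=u-E+4\delta E$. Then $\mathbb B(1,r)$ contains every $\sigma_k$, and $\rho_{\mathbb B(1,r)}(\bar P)\le u+4\delta E$.*

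**Proof.** Since $|\sigma_k-1|\le\sigma_k-1+2\delta$, we have $\int\psi|\sigma_k-1|\le u-E+2\delta(1+\delta)E\le r$. Every $\sigma$ in the ball satisfies $M_\sigma(\bar P)-E\le\int\psi|\sigma-1|\le r$. ■

## 3 When randomization pays

Call $\sigma^*\in\mathfrak A$ a *worst spectrum* if $\rho_{\mathfrak A}=M_{\sigma^*}$ on $\mathcal P$.

**Theorem 3.1** *A non-empty compact set $\mathfrak A\subset\mathfrak S_M$ is randomization-proof if and only if it contains a worst spectrum. If it contains none, there are two decisions such that a fair coin between them is strictly better than both.*

The step-like structure is essential. The set $\{\sigma:\|\sigma\|_2\le2\}$ has no worst spectrum, but it yields the higher moment measure $\min_\eta\{\eta+2\|(X-\eta)_+\|_2\}$ of [12], which is concave in the law of $X$.

**Proof.** A worst spectrum makes $\rho_{\mathfrak A}$ concave, so $\mathfrak A$ is then randomization-proof.

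For the converse, define the convex function
$$
h(x):=\max_{\sigma\in\mathfrak A}\sum_{i=0}^Mx_i\int_{t_i}^{t_{i+1}}\sigma\,dt,\qquad x\in\mathbb R^{M+1}.
$$
It satisfies $h(x+c\mathbf 1)=h(x)+c$. Moreover $\rho_{\mathfrak A}(P)=h(x)$, where $x_i$ is the average of $F_P^{\leftarrow}$ over cell $i$. This vector lies in the closure of $C:=\{0<x_0<\dots<x_M\}$.

Suppose that $h$ is affine on $C$. A maximizer at one point of $C$ gives a linear minorant of $h$ that touches it at an interior point. The two then agree on the closure of $C$, so the maximizer is a worst spectrum.

Hence, if there is no worst spectrum, there is $x\in C$ near which $h$ is not affine. There are then arbitrarily small $d$ with $h(x+d)+h(x-d)>2h(x)$. Indeed, equality for all small $d$ would force equality in the subgradient inequality near $x$. Put $c:=\frac12(h(x+d)-h(x-d))$ and $x^\pm:=x\pm(d-c\mathbf 1)$. Then
$$
h(x^+)=h(x^-)>h(x). \tag{3.1}
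$$

For small $d$ we have $x^\pm\in C$ and $\max(x_i^+,x_i^-)<\min(x_{i+1}^+,x_{i+1}^-)$ for all $i<M$. Let $P^\pm$ give mass $t_{i+1}-t_i$ to $x_i^\pm$. The quantile function of $\frac12(P^++P^-)$ equals $x_i^+$ on one half of cell $i$ and $x_i^-$ on the other half. Its robust risk is therefore $h(x)$, and (3.1) gives the claim. ■

**Proposition 3.1** *Let $M\ge2$. Let $\sigma^0\in\mathfrak S_M$ be positive and jump at every breakpoint, and let $\psi_i$ be the average of $\psi$ over cell $i$. For all sufficiently small $r>0$, the ball $\mathbb B_M(\sigma^0,r)$ is randomization-proof if and only if $\psi_i\ge\max(\psi_0,\psi_M)$ for $0<i<M$.*

The condition holds for $\psi=1$. It fails for the weight $\psi(t)=t$ used in the experiments of [1].

**Proof.** Let $y_i:=\int_{t_i}^{t_{i+1}}(\sigma-\sigma^0)\,dt$. For small $r$, the ball is described by $\sum_iy_i=0$ and $\sum_i\psi_i|y_i|\le r$. By (2.2), applied in particular to losses with values in $\{0,1\}$, a spectrum is worst exactly when it maximizes $\sum_{i\ge k}y_i$ for every $k=1,\dots,M$.

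The $k$th maximum equals $r/(\min_{i<k}\psi_i+\min_{i\ge k}\psi_i)$. Every maximizer has $y_i\le0$ for $i<k$ and $y_i\ge0$ for $i\ge k$. Taking $k=1$ and $k=M$, a common maximizer must have $y_1=\dots=y_{M-1}=0$ and $y_M=-y_0=r/(\psi_0+\psi_M)$. This vector is optimal for every $k$ exactly under the stated condition. Now apply Theorem 3.1. ■

**Remark 3.1** The pair (3.1) also bears on Algorithm 3.1 of [1], which alternates between a worst spectrum for the current decision and a best decision for that spectrum. Consider the convex problem with loss vector $zx^++(1-z)x^-$, $z\in[0,1]$. By (3.1), every spectrum that is worst for one endpoint strictly prefers the other. Started at an endpoint, the algorithm alternates between the endpoints forever, and neither is optimal. So the convergence claim in [1, Proposition 3.1] fails for every step-like ball without a worst spectrum.

## 4 Bounded and step-like spectra

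For $z\in(0,1]$, put $\ell_M(z):=(M-1)(1-z^{1/(M-1)})$ if $M\ge2$, and $\ell_\infty(z):=\ln(1/z)$. Note that $\ell_M\uparrow\ell_\infty$. For $L>1$ define
$$
\Gamma(L,M):=1+\max_{0<z\le1}\frac{(L-1)z\,\ell_M(z)}{1+(L-1)z}.
$$

**Theorem 4.1** *Let $L>1$ and $M\ge2$.*

*(i) Over all problems whose spectra are bounded by $L$ and are step-like with $M$ common breakpoints, in arbitrary position, the value of randomization is $\Gamma(L,M)$.*

*(ii) If only the bound $L$ is imposed, the value is $\Gamma(L,\infty)=1+W((L-1)/e)$, where $W(y)e^{W(y)}=y$.*

*(iii) If only the number $M$ of breakpoints is fixed, the value is $M$.*

*In each case the value is approached by step-like $\psi$-balls centred at $1$, for suitable $\psi$ and breakpoints.*

For instance, the spectrum of $\mathrm{CVaR}_{0.95}$ is bounded by $20$, and $\Gamma(20,\infty)\approx2.52$. The upper bound is proved by dominating $\rho_{\mathfrak A}$ with one concave functional. This is the idea behind the approximation by ordered norms in [10], carried out here without loss.

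**Proof.** *Upper bound in (i).* List the numbers $1-t_j$ as $s_1<\dots<s_M$. Put $D_0:=0$ and
$$
D_j(P):=\frac{Q_P(s_j)-s_jE(P)}{1-s_j}=E(P)-\frac1{1-s_j}\int_0^{1-s_j}F_P^{\leftarrow}(t)\,dt .
$$
The first expression shows that $D_j$ is concave in $P$. The second shows that $0\le D_1\le\dots\le D_M\le E$.

Every $\sigma\in\mathfrak S_M$ can be written as
$$
\sigma=1+\sum_{j=1}^M\nu_j\,\frac{\mathbf 1_{[1-s_j,1)}-s_j}{1-s_j},\qquad \nu_j\ge0,\qquad \sum_j\nu_j=\|\sigma\|_\infty-1, \tag{4.1}
$$
and then $M_\sigma=E+\sum_j\nu_jD_j$. Let $N_j:=\sup_{\sigma\in\mathfrak A}\sum_{k\ge j}\nu_k$ and $N_{M+1}:=0$, and define
$$
\hat\rho:=E+\sum_jN_j(D_j-D_{j-1})=E+\sum_j(N_j-N_{j+1})D_j .
$$
Summation by parts gives $\rho_{\mathfrak A}\le\hat\rho$. Also $\hat\rho$ is concave, because $N_j$ is non-increasing. So every lottery satisfies
$$
\sum_i\lambda_i\rho_{\mathfrak A}(P_i)\le\hat\rho(\bar P). \tag{4.2}
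$$

Now evaluate $E$ and $D_j$ at $\bar P$, and put $\beta:=\rho_{\mathfrak A}(\bar P)-E\in[0,(L-1)E]$. Since $D_j$ is non-decreasing, $N_jD_j\le\beta$. If $\beta=0$, it follows that $\hat\rho(\bar P)=E$ and we are done.

Otherwise let $b:=\beta/(L-1)$ and $\tilde D_j:=\max(D_j,b)\in[b,E]$. Since also $N_j\le L-1$, we have $N_j\le\beta/\tilde D_j$. Write $D_j=\min(D_j,b)+(\tilde D_j-b)$. The increments of the first summand total at most $b$, so
$$
\hat\rho(\bar P)-E\le\frac{\beta b}{\tilde D_1}+\sum_{j=1}^M\beta\,\frac{\tilde D_j-\tilde D_{j-1}}{\tilde D_j}
=\beta+\beta\sum_{j=2}^M\Big(1-\frac{\tilde D_{j-1}}{\tilde D_j}\Big)\le\beta+\beta\,\ell_M(b/E).
$$
The last step is the inequality of arithmetic and geometric means. With $z=b/E$ we have $\beta=(L-1)zE$, so $\hat\rho(\bar P)\le\Gamma(L,M)\rho_{\mathfrak A}(\bar P)$. Together with (4.2), this proves the upper bound.

*Sharpness in (i).* Fix $z=\theta^{M-1}$ with $\theta\in(0,1)$. Put $\beta:=(L-1)z$, $d_0:=0$, $d_j:=\theta^{M-j}$ and $n_j:=(L-1)\theta^{j-1}$, so that $n_jd_j=\beta$. Define
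$$
v:=\sum_{j=1}^M(1+n_j)(d_j-d_{j-1})=1+\beta+\beta\ell_M(z),\qquad a_j:=\frac v{1+n_j},\qquad \lambda_j:=\frac{d_j-d_{j-1}}{a_j}.
$$
The $\lambda_j$ sum to one. For small $\varepsilon>0$, let $s_j:=\varepsilon^{M+1-j}$. Let $P_j$ give mass $s_j$ to $a_j/s_j$ and the rest to $0$. Then $E(\bar P)=1$.

Let $\sigma_j$ be given by (4.1) with $\nu_j=n_j$ and all other coefficients zero. Then $\sigma_j\ge1-O(\varepsilon)$ and $M_{\sigma_j}(P_j)=(1+n_j)a_j=v$.

Apply (2.1) with $P'$ the non-zero part of $\sum_{j\le k}\lambda_jP_j$, and with $\eta=\varepsilon v/s_k$. This gives
$$
d_k\le Q_{\bar P}(s_k)\le d_k+\varepsilon v .
$$
Hence $M_{\sigma_k}(\bar P)\to1+\beta$ as $\varepsilon\to0$. Lemma 2.1 provides a ball $\mathbb B_M(1,r)$, with $r\to\beta$, for which $\vartheta\ge v$ and $\vartheta^R\le1+\beta+o(1)$.

Integrating over the last cell, every $\sigma$ in this ball satisfies $(\|\sigma\|_\infty-1)Q_{\bar P}(s_1)\le r$. Thus $\|\sigma\|_\infty\le1+r/d_1\to L$. We therefore run the construction with $L'<L$ in place of $L$, so that the ball obeys the bound $L$ for small $\varepsilon$. Letting $\varepsilon\to0$, then $L'\uparrow L$, and maximizing over $z$ proves (i).

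*Part (ii).* Given a lottery, choose any $\sigma_i\in\mathfrak A$. Let $\sigma_i^n$ be their cell averages on the uniform grid with $n$ cells. Part (i) and (4.2), applied to this finite set, give
$$
\sum_i\lambda_iM_{\sigma_i^n}(P_i)\le\Gamma(L,\infty)\max_iM_{\sigma_i^n}(\bar P).
$$
Let $n\to\infty$ by dominated convergence, and take the supremum over the $\sigma_i$. Sharpness follows from $\Gamma(L,M)\uparrow\Gamma(L,\infty)$.

To evaluate the maximum, put $y=(L-1)z$. The function $y\ln((L-1)/y)/(1+y)$ is largest where $\ln((L-1)/y)=1+y$. There it equals $y$, and $ye^y=(L-1)/e$.

*Part (iii).* Spectra in $\mathfrak S_M$ are bounded by $1/s_1$, and $\Gamma(L,M)\le M$. The choice $z=(L-1)^{-1/2}$ shows that $\Gamma(L,M)\to M$ as $L\to\infty$. ■

## 5 Finitely many scenarios

### 5.1 Arbitrary ambiguity sets

The examples of Section 4 use very small probabilities. We now consider problems that satisfy one of the following conditions, for an integer $K\ge2$.

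(a) $\xi$ has finitely many scenarios, each of probability at least $1/K$.

(b) $\mathfrak A\subset\mathfrak S_M$ and $t_M\le1-1/K$.

Condition (b) covers $K-1$ evenly spread breakpoints with an arbitrary distribution of $\xi$. Let $\Gamma_K$ be the value of randomization over all these problems.

**Theorem 5.1** *We have $\Gamma_K\le m$ for every integer $m$ with $m^m\ge K$. As $K\to\infty$,*
$$
\Gamma_K=\frac{\ln K}{\ln\ln K+\ln\ln\ln K+2+o(1)}. \tag{5.1}
$$
*The same formula holds if only $K$ equally likely scenarios and balls $\mathbb B_{K-1}(1,r)$ with breakpoints $j/K$ are allowed, $\psi$ and $r$ being free.*

The upper bounds come from a selection lemma that does not involve $\mathfrak A$. So one component of the lottery serves all ambiguity sets at once.

**Lemma 5.1** *Let $V>1$. Suppose that for every component $P_i$ of a lottery there is $s_i\in[1/K,1]$ with $Q_{P_i}(s_i)>VQ_{\bar P}(s_i)$. Then $V<\lceil\ln K/\ln V\rceil$. Moreover,*
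$$
\ln K\ge(V-1)\big(\ln V+2\ln\ln V+2-o(1)\big),
$$
*where $o(1)$ depends only on $V$ and tends to zero as $V\to\infty$.*

**Proof.** Write $Q:=Q_{\bar P}$, which is positive on $(0,1]$. Let $\pi_i\in[0,1]$, not all zero. Take the fraction $\pi_i$ of the upper tail of mass $s_i$ from each $P_i$. By (2.1),
$$
\sum_i\lambda_i\pi_is_i\le s\le1\quad\Longrightarrow\quad Q(s)>V\sum_i\lambda_i\pi_iQ(s_i). \tag{5.2}
$$

*Step 1: every window has small weight.* For every $s>0$,
$$
\sum_{i:\ s\le s_i\le Vs}\lambda_i<1/V. \tag{5.3}
$$
Otherwise choose $\pi$ supported on these indices with $\sum_i\lambda_i\pi_i=1/V$. Then (5.2) and the monotonicity of $Q$ give $Q(s)>Q(s)$. Since $\lceil\ln K/\ln V\rceil$ such windows cover $[1/K,1]$, the first assertion follows.

*Step 2: a quadratic form.* Let $V$ be large. Put $\ell:=\ln V$, $\omega:=V-2\sqrt V$ and $\tau:=\ln\omega=\ell+o(1)$. Define
$$
\pi_{ki}:=\min(1,\omega s_k/s_i)\,\mathbf 1\{s_i\le V^{3/2}s_k\}.
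$$
Apply (5.3) to the windows $[V^{1/2-n}s_k,\,V^{3/2-n}s_k]$, $n\ge0$. This gives
$$
\sum_i\lambda_i\pi_{ki}s_i\le\frac{s_k}V\Big(\omega+\sum_{n\ge1}V^{3/2-n}\Big)\le s_k .
$$
So (5.2) yields $1>V\sum_i\lambda_i\pi_{ki}Q(s_i)/Q(s_k)$ for each $k$. Average over $k$ with weights $\lambda_k$. Pair the terms $(k,i)$ and $(i,k)$, and use $a+b\ge2\sqrt{ab}$. The values of $Q$ cancel, leaving
$$
\sum_{i,k}\lambda_i\lambda_k\,\kappa(|\ln s_i-\ln s_k|)<\frac1V,\qquad \kappa(d):=\min\big(1,e^{-(d-\tau)/2}\big)\,\mathbf 1\{d\le\tfrac32\ell\}. \tag{5.4}
$$

*Step 3: reduction to separated points.* We use the support reduction of Motzkin and Straus [13]. Among the probability vectors minimizing the quadratic form in (5.4), take one, $\mu$, with smallest support.

If two support points $\ln s_i$ and $\ln s_k$ were within distance $\tau$, the kernel between them would equal $1$. The form would then be affine along transfers of mass between them, and the support could be reduced. Hence the $n$ support points, in increasing order, have gaps $d_1,\dots,d_{n-1}>\tau$, with $\sum_jd_j\le\ln K$.

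Number the support in this order. Let $c_j:=\min(\kappa(d_j),\ell^{-1/2})\le\frac14$ and $a_j:=V\mu_j$. Keeping only diagonal and neighbouring terms of the form gives $\sum a_j^2+2\sum c_ja_ja_{j+1}<V=\sum a_j$. With $b_j:=1-a_j$, we obtain
$$
V<2\sum a_j-\sum a_j^2-2\sum c_ja_ja_{j+1}=n-\sum_{j\le n}b_j^2-2\sum_{j<n}c_j(1-b_j)(1-b_{j+1}).
$$
For $0\le c\le\frac14$ and real $b,b'$,
$$
-\tfrac12(b^2+b'^2)-2c(1-b)(1-b')\le-2c+2c(b+b')-\tfrac14(b^2+b'^2)\le-2c+8c^2 .
$$
Therefore
$$
V-1<\sum_{j<n}(1-2c_j+8c_j^2). \tag{5.5}
$$

*Step 4: the length of a gap.* Put $\tau':=\tau(1-4\ell^{-1/2})$. Since $1/(1-y)\ge1+y$ for $y<1$,
$$
\frac{d_j}{1-2c_j+8c_j^2}\ge d_j+2c_j\tau' .
$$
There are three cases.

- If $d_j>\frac32\ell$, the right side exceeds $\frac32\ell$.
- If $c_j=\ell^{-1/2}$, it is at least $\ell+(2-o(1))\sqrt\ell$.
- Otherwise $d_j=\tau+2\ln(1/c_j)$. Minimizing over $c_j>0$ shows that the right side is at least $\tau+2\ln\tau'+2$.

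In every case it is at least $\ell+2\ln\ell+2-o(1)$. Summing over $j$ and using (5.5) gives the second assertion. ■

**Proof of Theorem 5.1.** *Upper bounds.* Suppose that a component satisfies $Q_{P_i}\le VQ_{\bar P}$ on $[1/K,1]$. Under (b), formula (2.2) gives $\rho_{\mathfrak A}(P_i)\le V\rho_{\mathfrak A}(\bar P)$. Under (a), $Q_{P_i}$ is linear on $(0,1/K]$ and $Q_{\bar P}$ is concave. The inequality then extends to $(0,1]$, with the same conclusion.

It remains to show that such a component exists. For $V=m$ with $m^m\ge K$, this follows from the first assertion of Lemma 5.1. Now fix $\varepsilon>0$ and take
$$
V=\frac{\ln K}{\ln\ln K+\ln\ln\ln K+2-\varepsilon}.
$$
Then $\ln V+2\ln\ln V=\ln\ln K+\ln\ln\ln K+o(1)$. For large $K$, the inequality in the second assertion fails, so again such a component exists.

*Lower bound.* Put $G:=\lceil\ln m\rceil$ and $B:=mG^2$, where $m$ is the largest integer with $B^{m+1}\le K$. Then
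$$
\ln K=m(\ln m+2\ln\ln m+o(1)). \tag{5.6}
$$
For $i=1,\dots,m$, let $s_i:=B^{i-1}/K$ and $x_i:=m(mG)^{m-i}$. Let $P_i$ give mass $s_i$ to $x_i$ and the rest to $0$, and let $\lambda_i:=1/m$. These laws are realized on $K$ equally likely scenarios.

The products $s_ix_i$ grow by the factor $G$, and $s_m\le m^{-2}$. Hence $E(\bar P)\le2m^{-2}$. Taking $\eta=x_k/(mG)$ in (2.1) gives
$$
Q_{\bar P}(s_k)\le\frac{s_kx_k}m\Big(\frac1G+\frac G{G-1}\Big)\le\frac{s_kx_k}m\cdot\frac{G+1}{G-1}.
$$
Consider the spectra
$$
\sigma_k:=1-\frac1{x_k}+\frac{\mathbf 1_{[1-s_k,1)}}{s_kx_k}. \tag{5.7}
$$
They are step-like on the grid $j/K$ and are at least $1-1/m$. They satisfy
$$
M_{\sigma_k}(P_k)\ge1,\qquad M_{\sigma_k}(\bar P)\le\frac1m\cdot\frac{G+1}{G-1}+\frac2{m^2}.
$$
Lemma 2.1 therefore gives a ball $\mathbb B_{K-1}(1,r)$ with
$$
\vartheta\ge1,\qquad \vartheta^R\le\frac1m\Big(1+\frac{2+o(1)}{\ln m}\Big).
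$$
By (5.6), $(\vartheta^R/\vartheta)\ln K\le\ln m+2\ln\ln m+2+o(1)$. The right side equals $\ln\ln K+\ln\ln\ln K+2+o(1)$. ■

**Remark 5.1** Knowing the spectrum can be worth more than any lottery. Let $m$ be the largest integer with $m4^{m-1}\le K$. Take $s_i=4^{i-1}/K$ and $x_i=2^{m-i}$, define $P_i$ as above, and let $\mathfrak A$ be the convex hull of the spectra (5.7). Then $\vartheta\ge1$ and $M_{\sigma_k}(P_i)\le1/m+2^{-|i-k|}$. Averaging over $i$ gives
$$
\max_{\sigma\in\mathfrak A}\min_iM_\sigma(P_i)\le4/m=O(1/\ln K).
$$
Since $\vartheta^R\ge1/\Gamma_K$, the minimax equality fails by a factor of order at least $\ln\ln K$, even when lotteries are allowed.

The average of the quantile functions of the $P_i$ also has robust risk at most $4/m$. An SRM is linear in the quantile function, so no multiple of one approximates $\rho_{\mathfrak A}$ within a factor below $m/4$. Thus the approach through [10] cannot give (5.1).

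### 5.2 A fixed ball with a power weight

So far the extremal weight $\psi$ has depended on the instance. We close by showing that one fixed ball, however small, already gives an unbounded gain.

**Theorem 5.2** *Fix $p>1$ and $r>0$. Let $\psi(t)=(1-t)^{-1/p}$ and $\mathfrak A=\mathbb B(1,r)$. Over problems with $K$ equally likely scenarios, the value of randomization is*
$$
\big(1-1/p+o(1)\big)(\ln K)^{1/p}\qquad(K\to\infty).
$$

The radius affects only the error term. For $\psi(t)=(1-t)^{-1/2}$, a weight suggested in [1, Section 3.1], the value is asymptotic to $\frac12\sqrt{\ln K}$. The source of the logarithm is the classical gap between the $L^p$ and weak $L^p$ norms.

**Proof.** Put $\gamma:=1/p$ and $\Psi(s):=\int_{1-s}^1\psi=s^{1-\gamma}/(1-\gamma)$. For $\sigma\in\mathfrak A$, the function $(\sigma-1)_+$ is non-decreasing, so it is a positive combination of indicators of intervals $[1-s,1)$. This gives
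$$
\rho_{\mathfrak A}(P)\le E(P)+r\sup_{0<s\le1}\frac{Q_P(s)}{\Psi(s)}. \tag{5.8}
$$
For small $s$, let $\delta:=rs/(\Psi(s)(1+s^\gamma))\le1$. The spectrum $1-\delta+\delta\mathbf 1_{[1-s,1)}/s$ lies in $\mathfrak A$. Hence, for all $s$ below a threshold depending only on $p$ and $r$,
$$
\rho_{\mathfrak A}(P)\ge\frac{r\,Q_P(s)}{(1+s^\gamma)\Psi(s)}. \tag{5.9}
$$

*Lower bound.* Let $n:=\lfloor Ke^{-\sqrt{\ln K}}\rfloor$ and $H:=\sum_{k\le n}1/k\sim\ln K$. For $k\le n$, let $P_k$ give mass $k/K$ to $(k/K)^{-\gamma}$ and the rest to $0$, and let $\lambda_k:=1/(kH)$. By (5.9), $\min_k\rho_{\mathfrak A}(P_k)\ge r(1-\gamma)(1-o(1))$.

Every non-zero atom of $\bar P$ has mass $1/(KH)$, so $F_{\bar P}^{\leftarrow}\le H^{-\gamma}\psi$ almost everywhere. By (5.8),
$$
\rho_{\mathfrak A}(\bar P)\le(n/K)^{1-\gamma}+rH^{-\gamma}=(r+o(1))(\ln K)^{-\gamma}.
$$

*Upper bound.* Fix $\varepsilon\in(0,1)$. Constants below may depend on $p$, $r$ and $\varepsilon$. Take a lottery with $\rho_{\mathfrak A}(\bar P)>0$ and scale the losses so that $\rho_{\mathfrak A}(\bar P)=1$. Let $v:=\min_i\rho_{\mathfrak A}(P_i)$; we may assume $v\ge\varepsilon^{-2}$. Put $T:=vK^\gamma/(r(1-\gamma))$. Let $\phi(x)=x^p$ on $[0,T]$, continued linearly with slope $pT^{p-1}$.

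Since $E(\bar P)\le1$, the components with $E(P_i)\le\varepsilon v$ have total weight at least $1-\varepsilon$. For each of them, (5.8) gives an $s_i$ with $rQ_{P_i}(s_i)\ge(1-\varepsilon)v\Psi(s_i)$. We may take $s_i\ge1/K$, because $Q_{P_i}$ is linear below $1/K$. Then
$$
\frac{Q_{P_i}(s_i)}{s_i}\ge y_i:=\frac{(1-\varepsilon)v}{r(1-\gamma)}\,s_i^{-\gamma},\qquad y_i\le T .
$$
Jensen's inequality gives $\int\phi\,dP_i\ge s_iy_i^p$, and so
$$
\int\phi\,d\bar P\ge(1-\varepsilon)^{p+1}\Big(\frac v{r(1-\gamma)}\Big)^p. \tag{5.10}
$$

In the other direction, put $A:=(1+\varepsilon)/r$. By (5.9) and $Q_{\bar P}\le1$, there is a constant $C$ with $Q_{\bar P}(s)\le A\Psi(s)+Cs$ for all $s$. Domination of the tail integrals implies domination in increasing convex order [14, Section 4.A]. Use $\phi(x)\le x^p$ for $s\ge T^{-p}$, and $\phi(x)\le pT^{p-1}x$ for smaller $s$. This gives
$$
\int\phi\,d\bar P\le\int_0^1\phi(As^{-\gamma}+C)\,ds\le A^p\,p\ln T+O(1). \tag{5.11}
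$$
Combining (5.10) and (5.11),
$$
(1-\varepsilon)^{p+1}v^p\le(1+\varepsilon)^p(1-\gamma)^p\big(\ln K+p\ln v+O(1)\big).
$$
This forces $\ln v=o(\ln K)$. Letting $K\to\infty$ and then $\varepsilon\to0$ gives the upper bound. ■
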